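# Convexity Costs Gradient Steps, Not Samples, in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as Reptile use training tasks to find an initialization from which gradient descent solves a new task with little data. Saunshi, Zhang, Khodak and Arora (2020) gave an instance in dimension $d$ on which linear regression needs $\Omega(d)$ samples from every initialization, while a two-layer linear network needs $O(1)$. We determine how far this separation extends to all convex models with the square loss and a convex regularizer. As a statement about samples, it does not extend. On an explicit convex model, Reptile learns any $k$-dimensional task subspace with $O(k)$ training tasks and $O(k)$ samples from the new task. On a second convex model, Reptile is nearly Bayes optimal for *every* distribution of bounded linear regressors. The separation that does hold is computational. With stable step sizes, every convex model needs $\Omega(d)$ per-example gradients on the original instance, and the optimal convex sample complexity with $t$ steps is $\Theta(1+d/t)$. For fixed sample size and accuracy, no instance forces more than $O(d)$ steps.

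## 1 Introduction

In meta-learning, experience with many related tasks is used to reduce the amount of data needed for the next one. MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) store this experience in the initialization of a gradient method. Several of the first guarantees for such methods concerned convex models, and they apply when the optimal parameters of the tasks are close together (Denevi et al., 2019; Khodak et al., 2019).

Saunshi et al. (2020) argued that convex analyses miss something essential. Their instance consists of two regression tasks, $w_*$ and $-w_*$. No initialization helps linear regression on it, whereas Reptile on a two-layer linear network discovers the line through $w_*$. They concluded that convex analyses cannot show adaptation to a shared subspace.

Their lower bound, however, concerns one convex model, which has $d$ parameters and a quadratic objective. The network is both overparameterized and non-convex. We ask whether the lower bound can be improved to cover all convex models, on this instance or on any other. Our contributions are as follows.

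- **A lower bound for all convex models.** On the instance above, gradient descent with stable step sizes needs $\Omega(d)$ per-example gradients. This holds for any features, any number of parameters, any smooth convex regularizer and any initialization. The network needs $O(1)$.
- **A convex model that learns subspaces.** We give an explicit convex model on which Reptile reaches excess risk $\epsilon$ for any task distribution on a $k$-dimensional subspace. It uses $O(k/\epsilon)$ training tasks and $O(k/\epsilon)$ new samples. Its number of gradients matches the lower bound in $d$.
- **No instance separates sample complexities.** For each sample size and accuracy, one convex model with $O(d)$ parameters makes Reptile nearly Bayes optimal for all task distributions at once. It takes $O(d)$ steps on the new task.
- **A sharp step size threshold.** The lower bound holds for steps up to $\gamma/L$ for every $\gamma<2$, where $L$ is the smoothness. For every $\gamma>2$, $O(\log d)$ gradients suffice.

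**Paper organization:** Section 2 reviews earlier work and Section 3 defines the setting. Sections 4 and 5 state the lower and upper bounds, Section 6 sketches their proofs, and Section 7 discusses tightness. Complete proofs are in the appendix.

## 2 Related Work

Since Saunshi et al. (2020), subspace learning guarantees for model-agnostic methods have been developed for non-convex factorized models. They cover MAML and ANIL (Collins et al., 2022a), FedAvg (Collins et al., 2022b) and overparameterized first-order ANIL (Yüksel et al., 2024). We are not aware of such a guarantee for a convex model, or of a lower bound on this instance for all convex models.

It is well known that subspace learning can be made jointly convex in a predictor and a positive semidefinite matrix (Argyriou et al., 2008), and our explicit model borrows this idea. In meta-learning the matrix has been treated as a hyperparameter with its own outer algorithm (Denevi et al., 2018; Bullins et al., 2019). Here it is an ordinary parameter. All coordinates share one step size, and only the initialization is meta-learned.

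Our lower bound combines the non-expansiveness of convex gradient steps, as used by Hardt et al. (2016), with the orthogonality argument behind lower bounds for kernel methods (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). Those bounds restrict the span, dimension or norm of the solution. A general regularizer and initialization respect none of these restrictions.

Finn and Levine (2018) proved that gradient descent on deep non-convex networks can express general learning algorithms. The closest technique to our universal construction is that of Livni (2024). He encodes the sample and the time step in an extra strongly convex coordinate and then applies convex interpolation (Taylor et al., 2017). We take this use of an extra coordinate from his work. His reduction changes the per-example loss so that it hashes the sample. We must keep the square loss, read continuous data through its gradients, and control both smoothness and the number of steps.

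## 3 Meta-Learning Setup

### 3.1 Notations

We write $\mathbb B$ for the unit ball of $\mathbb R^d$ and $\Pi_{\mathcal K}$ for the Euclidean projection onto a closed convex set $\mathcal K$. For matrices, $\|\cdot\|$ is the operator norm. Matrices used as parameters carry the Frobenius inner product. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 3.2 Task distribution and excess risk

For $v\in\mathbb B$, the task $\rho_v$ draws $x\sim\mathcal N(0,I_d)$ and $y=v^\top x+\xi$, with independent $\xi\sim\mathcal N(0,1)$. A task distribution $\mu$ is any probability measure on $\mathbb B$. The instance of Saunshi et al., at unit scale, is $\mu_{w_*}=\mathrm{Unif}\{\pm w_*\}$ for a unit vector $w_*$.

For a sample $S=(X,y)$ of size $n$, let $H=X^\top X/n$, $b=X^\top y/n$ and $\|u\|_H^2=u^\top Hu$. If an algorithm returns the predictor $\hat f$, its clipped excess risk is
$$\mathcal E_n(\mathrm{Alg},\mu)=\mathbb E_{v\sim\mu}\,\mathbb E_{S\sim\rho_v^n}\min\big\{4,\ \mathbb E_x(\hat f(x)-v^\top x)^2\big\}.$$
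Clipping only strengthens a lower bound. Upper bounds transfer to the unclipped risk by projecting $\hat f$ in $L^2$ onto $\{x\mapsto w^\top x:w\in\mathbb B\}$. The same projection shows that no algorithm, even one that knows $\mu$, beats the Bayes risk
$$\mathcal E_n^*(\mu)=\mathbb E\big\|\mathbb E[v\mid S]-v\big\|^2 .$$

### 3.3 Convex models

**Definition 3.1.** A *convex model* consists of a regressor $f(x,\theta)$, $\theta\in\mathbb R^p$, such that $(f(x,\cdot)-y)^2$ is convex for all $(x,y)$, and a convex $L_R$-smooth regularizer $R(\theta)$ that does not depend on the data.

As $y\to\pm\infty$, the convex functions $(f-y)^2/|y|-|y|$ tend to $\mp2f$. Hence every convex model is affine in $\theta$:
$$f(x,\theta)=f_0(x)+\phi(x)^\top\theta .$$
The lower bound of Saunshi et al. treats $\phi(x)=x$ with a ridge penalty or no penalty.

### 3.4 Within-task and meta-learning algorithms

Let $\ell_B$ be the average square loss on a batch $B\subseteq[n]$, and $\ell_S$ the average on the whole sample.

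**Stable gradient descent.** From an initialization $\theta^0$, iterate
$$\theta^{s+1}=\theta^s-\eta_s\nabla(\ell_{B_s}+R)(\theta^s),\qquad 0\le s<t.$$
Batches are chosen independently of the data. The step sizes $\eta_s\ge0$ may depend on the inputs but not on the labels. The *cost* $\sum_s|B_s|$ counts per-example gradients. Let $L(q)$ be the largest smoothness constant of $\ell_B$ over batches of size $q$. The method is *$\gamma$-stable* if
$$\eta_s\,\big(L(|B_s|)+L_R\big)\le\gamma\quad\text{for all } s.$$
The range $\gamma<2$ is the classical one for gradient descent.

**$\mathrm{GD}^{\eta,t}(S;\theta^0)$.** Take $t$ full-batch steps of size $\eta$. If $\eta(L(n)+L_R)>3/2$, use step size zero instead, so that the method is always $3/2$-stable. Our upper bounds charge the maximal loss to this event, so they also hold without this rule.

**Reptile.** Given tasks $v_1,\dots,v_T$ drawn independently from $\mu$ and a starting point $\theta_0$, set
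$$\theta_i=(1-\tau)\theta_{i-1}+\tau\bar\theta_i .$$
Here $\bar\theta_i$ is the limit of gradient descent with step size $\eta$, started at $\theta_{i-1}$, on the population loss of $\rho_{v_i}$ plus $R$. Saunshi et al. also assume population losses for the training tasks.

## 4 Lower Bound for All Convex Models

**Theorem 4.1.** *Fix the regressor $f$ of a convex model, integers $n,N\geq1$, and $\gamma\in(0,2)$. For each unit vector $w_*$, let $\mathrm{Alg}_{w_*}$ be a $\gamma$-stable gradient descent of cost at most $N$. Its initialization, convex regularizer, batches and step sizes may all depend on $w_*$. Then for some $w_*$,*
$$\sqrt{\mathcal E_n(\mathrm{Alg}_{w_*},\mu_{w_*})}\ \ge\ 1-\frac1{n+1}-\frac1{\sqrt{2d}}-\sqrt{\frac{\gamma}{2-\gamma}\cdot\frac Nd}\ .$$

**Remark.** The theorem has three consequences.

- Stable methods that make $O(1)$ passes over the data need $\Omega(d)$ *samples* in every convex model. This includes one-pass SGD and the few-step learner of MAML.
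- The two-layer network escapes the bound. Saunshi et al. show that Reptile learns a first layer $A=(a-\kappa)w_*w_*^\top+\kappa I$ with $a\to\infty$ as $T$ grows. One step of size $1/(2a^2)$ from a zero second layer gives the regressor $A^2b/a^2$. Its excess risk is $3/n+2(d-1)(\kappa/a)^4/n$, so the cost is $O(1/\epsilon)$. This step is also stable for the second layer: step size times smoothness tends to $w_*^\top Hw_*$, which concentrates at $1$.
- The proof applies to any orthonormal family of targets. For tasks given by plus or minus a parity on the Boolean cube, it shows that risk $1/16$ costs $\Omega(2^d)$.

## 5 Convex Meta-Learning Upper Bounds

### 5.1 Learning a subspace

The parameters are $\theta=(w,D)$, where $w\in\mathbb R^d$ and $D$ is a symmetric $d\times d$ matrix. Define
$$f(x,\theta)=w^\top x,\qquad \mathcal K=\{(w,D):ww^\top\preceq\alpha D\},\qquad R(\theta)=\frac\lambda2\,\mathrm{dist}(\theta,\mathcal K)^2. \tag{1}$$
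The set $\mathcal K$ is closed and convex, so $R$ is convex and $\lambda$-smooth. The model depends on neither the subspace nor its dimension.

**Theorem 5.1.** *Let $\mu$ be supported on a subspace of dimension $k\geq1$. Take $\lambda\ge10(1+d/n)$, $\alpha=\lambda^{-8}$, $\eta=1/(2\lambda)$ and $t\le\lambda^2$. Run Reptile on model (1) from $\theta_0=0$ with any $\tau\in(0,1]$. Then, for an absolute constant $C\geq1$,*
$$\mathbb E\,\mathcal E_n\big(\mathrm{GD}^{\eta,t}(\cdot\,;\theta_T),\mu\big)\le C\Big(\frac kn+\frac k{\tau T}+\frac1\lambda+e^{-t/(5\lambda)}\Big),$$
*where the expectation is over the training tasks.*

Excess risk $\epsilon\le 1/2$ is therefore reached with $n=O(k/\epsilon)$ samples and $T=O(k/(\tau\epsilon))$ tasks, at cost
$$nt=O\big((d+k/\epsilon^2)\log(1/\epsilon)\big).$$
No symmetry or diversity of the tasks is assumed. For comparison, the non-convex guarantee of Saunshi et al. is for $k=1$ and uses $\mathrm{poly}(d)$ tasks.

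### 5.2 Learning any task distribution

One might hope to restore a sample complexity separation with richer structure, such as sparsity, a union of subspaces or a curved set of tasks. The next theorem rules this out.

**Theorem 5.2.** *For every $n\ge1$ and $\epsilon\in(0,1)$ there are integers $T$ and $C$, depending only on $(n,\epsilon)$, with the following property. For every $d$, there are a convex model with at most $Cd$ parameters, a point $\theta_0$, a step size $\eta$ and an integer $t\le Cd$ such that Reptile with $\tau=1/3$ on $T$ tasks satisfies*
$$\mathbb E\,\mathcal E_n\big(\mathrm{GD}^{\eta,t}(\cdot\,;\theta_T),\mu\big)\le\mathcal E_n^*(\mu)+\epsilon\qquad\text{for every task distribution }\mu .$$

Whatever risk a non-convex meta-learner attains with $n$ samples, Reptile on this convex model attains it up to $\epsilon$ with the same $n$ samples. The theorem is a barrier to lower bounds and not a practical method. Its regularizer comes from an extension theorem, and its constants are exponential in $n$.

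## 6 Proof Sketch

### 6.1 Lower bound sketch

Run the algorithm on $w_*$ and $-w_*$ with the same inputs and noise. By convexity, only the labels can push the two runs apart. If the features have norm $M$, each per-example gradient adds $O(1/M^2)$ to the squared distance between the runs. By Bessel's inequality, predicting both signs of a typical $w_*$ requires squared distance $\Omega(d/M^2)$.

### 6.2 Subspace sketch

**Step 1:** The matrix $D$ describes an ellipsoid of unpenalized regressors. During Reptile this ellipsoid only grows, and it stays inside the task subspace.

**Step 2:** A task at distance $r$ from the ellipsoid raises $\mathrm{tr}(\alpha D)$ by at least $\tau r^2$. The trace stays of order $k$, so the ellipsoid soon comes close to most tasks.

**Step 3:** Since $\alpha$ is small, the ellipsoid barely moves during the $t$ steps on a new task. Gradient descent then solves an essentially $k$-dimensional regression.

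The two signs cancel in $w$, as in linear regression, but they do not cancel in $D$.

### 6.3 Bayes optimality sketch

One coordinate is halved at every step and serves as a clock. If its scale is large, different convex regularizers can be attached to its different values without losing joint convexity. During training, these regularizers copy each task into a slowly moving block of parameters. On a new task, they measure the empirical loss of each stored regressor in $O(d)$ steps. A last step outputs the likelihood-weighted average of the stored regressors, which approximates the posterior mean.

## 7 Tightness of the Bounds

Let $n_\epsilon(d,t)$ be the least $n$ for which some convex model has the following property. For every unit $w_*$, there is an initialization from which at most $t$ full-batch $3/2$-stable steps achieve $\mathcal E_n\le\epsilon$ on $\mu_{w_*}$.

**Corollary 7.1.** *For $0<\epsilon\le1/16$, $d\ge32$ and $t\ge1$,*
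$$\max\Big\{1,\frac d{192\,t}\Big\}\le n_\epsilon(d,t)\le C_\epsilon\Big(1+\frac dt\Big).$$

The restriction on step sizes in Theorem 4.1 is also necessary, and the constant $2$ cannot be raised.

**Theorem 7.2.** *Let $\gamma>2$, $\epsilon\in(0,1)$ and $n=\lceil12/\epsilon\rceil$. There is a convex model with $d+1$ parameters such that, for every unit $w_*$, some initialization achieves $\mathcal E_n\le\epsilon$ on $\mu_{w_*}$ after $O_\gamma(\log(2d/\epsilon))$ full-batch $\gamma$-stable steps.*

## 8 Conclusions and Future Work

The theorems of Saunshi et al. are unaffected by our results, but the sample complexity gap they exhibit is not caused by convexity. On their instance, convexity costs a factor of order $d$ in stable gradient steps. For fixed sample size and accuracy, no distribution of bounded linear regressors makes it cost more. Several questions remain.

- **Accuracy.** For large $d$, the costs in Theorems 4.1 and 5.1 differ by a factor $\log(1/\epsilon)$.
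- **Training cost.** Our upper bounds use population losses and converged inner loops on the training tasks. We bound the number of steps only on the new task.
- **Other optimizers.** Theorem 4.1 does not cover momentum or adaptive methods.

## A Appendix Overview

Appendices B, C and D prove Theorems 4.1, 5.1 and 5.2. Appendix E proves the results of Section 7. We use the following known facts.

**(F1)** If $F$ is convex and $L$-smooth and $g=\nabla F(\theta)-\nabla F(\theta')$, then $\|g\|^2\le L\langle g,\theta-\theta'\rangle$.

**(F2)** For such $F$ and $0<\eta\le1/L$, a gradient step $\theta\mapsto\theta^+$ lowers $F$ by at least $\|\theta^+-\theta\|^2/(2\eta)$. If $F$ has minimizers, the iterates converge to one, and their distance to each minimizer is non-increasing. If $F$ is $\kappa$-strongly convex, the step is a $(1-\eta\kappa)$-contraction.

**(F3)** For closed convex $\mathcal K$, the function $\frac12\mathrm{dist}(\cdot,\mathcal K)^2$ is convex and $1$-smooth, with gradient $\theta-\Pi_{\mathcal K}\theta$.

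**(F4)** (Davidson and Szarek, 2001.) The largest singular value of an $n\times q$ standard Gaussian matrix exceeds $\sqrt n+\sqrt q+r$ with probability at most $e^{-r^2/2}$. If $q\le n$, the smallest is below $\sqrt n-\sqrt q-r$ with at most the same probability.

**(F5)** (Azagra et al., 2018, Theorem 2.4.) Let $E\subseteq\mathbb R^p$, $F:E\to\mathbb R$ and $G:E\to\mathbb R^p$. Suppose that the *slack*
$$F(\theta)-F(\theta')-\langle G(\theta'),\theta-\theta'\rangle-\frac1{2L}\|G(\theta)-G(\theta')\|^2$$
is nonnegative for all $\theta,\theta'\in E$. Then some convex $L$-smooth function on $\mathbb R^p$ has value $F$ and gradient $G$ on $E$.

## B Lower Bound Proofs

Let $M=\max_{i\le n}\|\phi(x_i)\|$.

**Lemma B.1.** *Run a $\gamma$-stable method, $\gamma<2$, twice with the same initialization, inputs and batches, but with labels $y$ and $y'$. The difference $\Delta$ of the outputs satisfies*
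$$M^2\|\Delta\|^2\le\frac\gamma{2-\gamma}\sum_s\sum_{i\in B_s}(y_i-y_i')^2 .$$

*Proof.* Consider one step of size $\eta$ with a batch $B$ of size $q$, taken from $\theta$ and $\theta'$. Let $\Phi$ have rows $\sqrt{2/q}\,\phi(x_i)^\top$ for $i\in B$, so that $\|\Phi\|^2\le L(q)$. Put
$$\Delta=\theta-\theta',\qquad h=\sqrt{2/q}\,(y_i-y_i')_{i\in B},\qquad r=\Phi\Delta-h,\qquad g=\nabla R(\theta)-\nabla R(\theta').$$
The new difference is $\Delta^+=\Delta-\eta(\Phi^\top r+g)$. By (F1), Cauchy–Schwarz and stability,
$$\eta\|\Phi^\top r+g\|^2\le\eta\Big(\sqrt{L(q)}\,\|r\|+\sqrt{L_R\langle g,\Delta\rangle}\Big)^2\le\gamma\big(\|r\|^2+\langle g,\Delta\rangle\big).$$
Since $\Phi\Delta=r+h$ and $\langle g,\Delta\rangle\ge0$, it follows that
$$\|\Delta^+\|^2-\|\Delta\|^2\le\eta\big(-(2-\gamma)\|r\|^2-2\langle r,h\rangle\big)\le\frac{\eta\|h\|^2}{2-\gamma}.$$
Some batch of size $q$ contains a feature vector of norm $M$. Thus $L(q)\ge2M^2/q$, and so $2\eta M^2/q\le\gamma$. Multiply the last display by $M^2$ and sum over the steps. ∎

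**Proof of Theorem 4.1.** Let $g_1,\dots,g_J$ be orthonormal in $L^2$ of the input distribution, and let $G=\frac1J\sum_jg_j^2$. For the theorem, $J=d$ and $g_j(x)$ is the $j$th coordinate of $x$, so $w_*$ ranges over the standard basis.

Use the same inputs and noise for all $2J$ targets $\pm g_j$. For each $j$, let $\Delta_j$ be the difference of the outputs for the two signs, and let $r_j^\pm$ be their $L^2$ errors. The labels differ by $2g_j(x_i)$, so Lemma B.1 gives
$$\mathbb E\,M^2\|\Delta_j\|^2\le\frac{4\gamma N}{2-\gamma}. \tag{2}$$

Let $A=\{x:\|\phi(x)\|\le M\}$ and $u_j=\mathbb E_x[g_j(x)\phi(x)1_A(x)]$. Bessel's inequality, applied to each coordinate of $\phi1_A$, gives $\sum_j\|u_j\|^2\le M^2$. Since $\|g_j1_A\|_{L^2}\le1$,
$$r_j^++r_j^-\ge\|2g_j-\phi^\top\Delta_j\|_{L^2}\ge\langle2g_j-\phi^\top\Delta_j,\ g_j1_A\rangle_{L^2}\ge2Z_j,$$
where
$$Z_j=\|g_j1_A\|_{L^2}^2-\tfrac12\|\Delta_j\|\,\|u_j\|\le1 .$$
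Because $2Z_j\le2$, the inequality remains true when each $r_j^\pm$ is replaced by $\min\{r_j^\pm,2\}$. By Jensen's inequality, the square root of the clipped risk on instance $j$ is at least $\mathbb EZ_j$.

It remains to average over $j$. By exchangeability, a fresh input lies outside $A$ with probability at most $1/(n+1)$. Since $\mathbb EG=1$ and an indicator has variance at most $1/4$,
$$\frac1J\sum_j\mathbb E\|g_j1_A\|_{L^2}^2=1-\mathbb E[G(x)1_{x\notin A}]\ge1-\frac1{n+1}-\frac12\sqrt{\mathrm{Var}\,G}.$$
By Cauchy–Schwarz and (2),
$$\frac1{2J}\,\mathbb E\sum_j\|\Delta_j\|\,\|u_j\|\le\frac1{2J}\Big(\sum_j\mathbb E\,M^2\|\Delta_j\|^2\Big)^{1/2}\le\sqrt{\frac\gamma{2-\gamma}\cdot\frac NJ}.$$
For Gaussian coordinates, $\mathrm{Var}\,G=2/d$, which proves the theorem. For parities, $J=2^d$ and $G\equiv1$. ∎

## C Proofs for Subspace Learning

Let $U$ be the task subspace, $P$ the orthogonal projection onto it, and $P^\perp=I-P$. For $D\succeq0$, let $\mathcal C(D)=\{w:ww^\top\preceq\alpha D\}$. This ellipsoid lies in the range of $D$ and has support function $u\mapsto\sqrt{\alpha u^\top Du}$. Comparing support functions shows that, for $0\preceq D\preceq D'$,
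$$\mathcal C(D)\subseteq\mathcal C(D')\subseteq\mathcal C(D)+\sqrt{\alpha\|D'-D\|}\;\mathbb B. \tag{3}$$

**Lemma C.1.** *Let $(w',D')=\Pi_{\mathcal K}(w,D)$. Then $D'\succeq D$ and $w'=\Pi_{\mathcal C(D')}w$. If $w\in U$ and $D=PDP$, then $w'\in U$ and $D'=PD'P$.*

*Proof.* For every $Z\succeq0$, the point $(w',D'+Z)$ is in $\mathcal K$. Hence $\langle D-D',Z\rangle\le0$, which gives $D'\succeq D$. The second claim follows by minimizing the distance over $w'$ with $D'$ fixed. Finally, the non-expansive map $(w,D)\mapsto(Pw,PDP)$ sends $\mathcal K$ into itself. If it fixes a point, it must fix that point's unique projection. ∎

Since $\eta\lambda=1/2$, a gradient step replaces $D$ by $(D+D')/2$. So $D$ never decreases in the semidefinite order.

### C.1 Reptile

Write $\theta_i=(w_i,D_i)$.

**Lemma C.2.** *We have $\theta_T\in\mathcal K$, $w_T\in\mathbb B$ and $\mathcal C(D_T)\subseteq U$. For an independent $v\sim\mu$,*
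$$\mathbb E\,\mathrm{dist}(v,\mathcal C(D_T))^2\le\frac{2k}{\tau T}+2\alpha^2 .$$

*Proof.* Up to a constant, the objective for task $i$ is $\|w-v_i\|^2+R(w,D)$. It is $2\lambda$-smooth, and $(v_i,P/\alpha)$ is a minimizer of value zero. By (F2), the inner loop converges to a point $(v_i,\bar D_i)\in\mathcal K$. The first three claims follow by induction from Lemma C.1 and convexity. So does $\bar D_i\succeq D_{i-1}$.

Applying (F2) to the minimizer $(v_i,P/\alpha)$ gives
$$\|\bar D_i-P/\alpha\|_F^2\le\|D_{i-1}-P/\alpha\|_F^2+4 .$$
By convexity of the squared norm, $\|\alpha D_T-P\|_F^2\le k+4\alpha^2\tau T$. Therefore
$$\mathrm{tr}(\alpha D_T)=k+\langle P,\alpha D_T-P\rangle\le k+\sqrt{k^2+4k\alpha^2\tau T}\le2k+2\alpha^2\tau T .$$
On the other hand, $v_i\in\mathcal C(\bar D_i)$, so (3) gives
$$\mathrm{dist}(v_i,\mathcal C(D_{i-1}))^2\le\alpha\,\mathrm{tr}(\bar D_i-D_{i-1})=\frac\alpha\tau\,\mathrm{tr}(D_i-D_{i-1}).$$
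The task $v_i$ is independent of $D_{i-1}$, and the ellipsoids are nested. Hence the left side has expectation at least $\mathbb E\,\mathrm{dist}(v,\mathcal C(D_T))^2$. Average over $i$. ∎

### C.2 Proof of Theorem 5.1

We may assume $n\ge16k$, since otherwise the bound is trivial. Let $\mathcal G$ be the event that
$$\|H\|\le\lambda/2\qquad\text{and}\qquad\tfrac14\|u\|^2\le\|u\|_H^2\le\tfrac94\|u\|^2\ \text{ for all }u\in U .$$
By (F4) and $(2+\sqrt{d/n})^2\le5(1+d/n)$, it fails with probability at most $3e^{-n/32}=O(1/n)$. We work on $\mathcal G$, where $\ell_S+R$ is $2\lambda$-smooth and the step is stable.

**The problem with $D$ held fixed.** Let $\mathcal C=\mathcal C(D_T)$ and
$$F(w)=\ell_S(w)+\frac\lambda2\mathrm{dist}(w,\mathcal C)^2=\ell_S(w)+\frac\lambda2\|P^\perp w\|^2+\frac\lambda2\mathrm{dist}(Pw,\mathcal C)^2 .$$
For every $u\in\mathbb R^d$,
$$\|u\|^2\le4\|Pu\|_H^2+\|P^\perp u\|^2\le8\|u\|_H^2+(4\lambda+1)\|P^\perp u\|^2\le5\,u^\top(2H+\lambda P^\perp)u .$$
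So $F$ is $\frac15$-strongly convex and $2\lambda$-smooth. Let $\hat w$ be its minimizer. From $F(\hat w)\le F(0)$ we get $\|P^\perp\hat w\|^2\le2\|y\|^2/(n\lambda)$. The right side has mean at most $4/\lambda$.

Put $X_1=XP$, $X_2=XP^\perp$ and $W=(I+\frac2{n\lambda}X_2X_2^\top)^{-1}$. On $\mathcal G$ we have $\frac12I\preceq W\preceq I$. Minimizing $F$ over $P^\perp w$ shows that $P\hat w$ minimizes
$$\frac1n(y-X_1u)^\top W(y-X_1u)+\frac\lambda2\mathrm{dist}(u,\mathcal C)^2$$
over $u\in U$. This function is $\frac14$-strongly convex on $U$. Evaluating its gradient at $v^\circ=\Pi_{\mathcal C}v$ gives
$$\|P\hat w-v^\circ\|\le\frac8n\big\|X_1^\top W\big(\xi+X_1(v-v^\circ)\big)\big\|\le\frac8n\|X_1^\top W\xi\|+18\|v-v^\circ\| .$$
Moreover, $\mathbb E\|X_1^\top W\xi\|^2\le\mathbb E\|X_1\|_F^2=nk$. Together with Lemma C.2, this yields
$$\mathbb E\big[1_{\mathcal G}\|\hat w-v\|^2\big]=O\Big(\frac kn+\frac k{\tau T}+\frac1\lambda\Big). \tag{4}$$

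**The true iterates.** Let $\theta^s=(w^s,D^s)$ be the iterates from $\theta^0=\theta_T$. Their initial objective value is $F_0=\ell_S(w_T)=F(w_T)$, and $\mathbb EF_0\le5$. For $s\le\lambda^2$, (F2) and Cauchy–Schwarz give
$$\|\theta^s-\theta^0\|^2\le sF_0/\lambda\le\lambda F_0,\qquad\mathrm{dist}(\theta^s,\mathcal K)^2\le2F_0/\lambda .$$
Hence both $\theta^s$ and $(p',D')=\Pi_{\mathcal K}\theta^s$ are within $\Gamma=2\sqrt{\lambda F_0}$ of $\theta^0$.

Let $p=\Pi_{\mathcal C}w^s$. Since $w^0\in\mathcal C$, we have $\|w^s-p\|\le\Gamma$. By Lemma C.1 and (3), $p'$ is the projection of $w^s$ onto a convex set that contains $\mathcal C$ and lies in $\mathcal C+\sqrt{\alpha\Gamma}\,\mathbb B$. Therefore
$$\|p-p'\|^2\le\|w^s-p\|^2-\|w^s-p'\|^2\le2\Gamma\sqrt{\alpha\Gamma}.$$
The update of $w$ is
$$w^{s+1}=w^s-\eta\nabla F(w^s)+\tfrac12(p'-p).$$
A gradient step on $F$ contracts by $1-1/(10\lambda)$, and $\|w^0-\hat w\|^2\le10F_0$. Summing the errors gives
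$$\|w^t-\hat w\|^2\le20F_0\,e^{-t/(5\lambda)}+100\lambda^2\sqrt\alpha\,\Gamma^{3/2}.$$
Since $\alpha=\lambda^{-8}$ and $\mathbb E\Gamma^{3/2}\le(20\lambda)^{3/4}$, the last term has mean $O(1/\lambda)$. Combining this with (4) proves the theorem. ∎

## D Proofs for Bayes Optimality

### D.1 Building convex functions

Fix $L$. Call a $C^1$ function $Q$ *admissible* on a set $E$ if the slack in (F5) of $(Q,\nabla Q)$ is nonnegative on $E\times E$. Say that $Q$ has *margin* $\kappa>0$ if the slack is at least $\kappa\|\theta-\theta'\|^2$. Adding variables on which $Q$ does not depend preserves admissibility. We use two examples.

- A quadratic with Hessian $A$ has slack $\frac12(\theta-\theta')^\top(A-A^2/L)(\theta-\theta')$.
- A function whose Hessian lies between $0.4LI$ and $0.6LI$ on a convex set has margin $(0.2-0.18)L$ there.

**Lemma D.1 (clock).** *Let $Q_1,\dots,Q_J$ be admissible on compact sets $E_1,\dots,E_J\subseteq\mathbb R^p$. Let $I_1,\dots,I_J$ be disjoint compact intervals, possibly single points, and let $0<\nu<L$. For all large $K$, there is a convex $L$-smooth function $R$ on $\mathbb R^{p+1}$ with*
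$$\nabla R(\theta,c)=(\nabla Q_j(\theta),\ \nu c)\qquad\text{whenever }\theta\in E_j,\ c\in KI_j .$$

*Proof.* On $E_j\times KI_j$, prescribe the value and gradient of $Q_j(\theta)+\nu c^2/2$. The slack between two prescribed points is a term from $\theta$ plus $\frac\nu2(1-\nu/L)(c-c')^2$. If the points have the same index, both terms are nonnegative. Otherwise, the first is bounded independently of $K$ and the second is $\Omega(K^2)$. Apply (F5). ∎

**Lemma D.2 (slow parameters).** *Let $Q(\theta;u)$ be $C^2$, and let $E$ and $V$ be compact and convex. Suppose $Q(\cdot\,;u)$ has margin $\kappa$ on $E$ for every $u\in V$. Fix $0<\nu<L$. For all small $\beta>0$, the function*
$$\tilde Q(\theta,m)=Q(\theta;\beta m)+\frac\nu2\|m\|^2$$
*is admissible on $E\times\beta^{-1}V$.*

*Proof.* Take two points, and write $r=\|\theta-\theta'\|$, $h=\|m-m'\|$, $u=\beta m$ and $u'=\beta m'$. We compare their slack for $\tilde Q$ with their slack for the separable function $Q(\theta;u')+\frac\nu2\|m\|^2$, in which $u'$ is held fixed.

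The second derivatives of $Q$ are bounded on $E\times V$. The first three terms of the two slacks differ by
$$Q(\theta;u)-Q(\theta;u')-\langle\nabla_uQ(\theta';u'),u-u'\rangle=O\big(\beta h(r+\beta h)\big).$$
The two gradient differences have norm $O(r+h)$, and they differ from each other by $O(\beta(r+h))$. So the slack of $\tilde Q$ is at least
$$\kappa r^2+\frac\nu2\Big(1-\frac\nu L\Big)h^2-O(\beta)(r^2+h^2).$$
This is nonnegative for small $\beta$. ∎

### D.2 Approximating the posterior mean

Let $\Lambda(u)=\exp(-\|y-Xu\|^2/2)=\exp(-n\ell_S(u)/2)$, and define
$$\hat v=\frac{\sum_{j\le T}\Lambda(v_j)v_j}{\sum_{j\le T}\Lambda(v_j)} .$$
The usual importance sampling argument gives a bound that does not depend on $d$ or $\mu$.

**Lemma D.3.** $\mathbb E\|\hat v-v\|^2\le\mathcal E_n^*(\mu)+2^{n+3}/\sqrt T$.

*Proof.* Let $\bar v=\mathbb E[v\mid S]$, $Z=\int\Lambda\,d\mu$ and $\hat Z=\frac1T\sum_j\Lambda(v_j)$. Then
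$$Z(\hat v-\bar v)=\frac1T\sum_j\Lambda(v_j)(v_j-\bar v)+(Z-\hat Z)(\hat v-\bar v).$$
Given $S$, the summands are independent and centered. Using $\Lambda^2\le\Lambda$ and the fact that $\mathbb B$ has diameter $2$, we get $\mathbb E[\|\hat v-\bar v\|\mid S]\le4/\sqrt{ZT}$.

Let $\omega=\exp(\|y\|^2/8)$. Given $v$, the labels are independent centered Gaussians of variance at most $2$, so $\mathbb E\omega\le2^{n/2}$. Given $X$, the density of $y$ is $(2\pi)^{-n/2}Z$, so $\mathbb E[1/(\omega Z)]=2^n$. By Cauchy–Schwarz, $\mathbb EZ^{-1/2}\le2^n$. Finally,
$$\mathbb E\|\hat v-v\|^2-\mathcal E_n^*(\mu)=\mathbb E\|\hat v-\bar v\|^2\le2\,\mathbb E\|\hat v-\bar v\|\le 2^{n+3}/\sqrt T .\qquad∎$$

### D.3 Proof of Theorem 5.2

Take $T=\lceil4^{n+5}/\epsilon^2\rceil$, so that the error in Lemma D.3 is at most $\epsilon/4$. Let $M=16(T+3)/\epsilon$, and let $\mathcal G$ be the event that
$$\mathrm{tr}\,H\le Md,\qquad\|y\|^2\le Mn,\qquad\|v_j\|_H^2\le M\ \text{ for all }j\le T .$$
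By Markov's inequality it fails with probability at most $(T+3)/M$. This contributes at most $\epsilon/4$ to the risk.

Let $\delta\le1/(10M)$ be a sufficiently small constant, depending only on $(n,\epsilon)$. Set $L=d/\delta$ and $\eta=1/L$. On $\mathcal G$, the loss $\ell_S$ is $0.2L$-smooth, so the step is stable for any $L$-smooth regularizer. In this proof, the constants in $O(\cdot)$ depend only on $(n,\epsilon)$, and not on $d$ or $\delta$.

The parameters are the regressor $w\in\mathbb R^d$, registers $z\in\mathbb R^T$, a memory $m\in(\mathbb R^d)^T$ and a clock $c\in\mathbb R$. The prediction is $w^\top x$. We first allow the regularizer to change between steps, and remove this freedom in Step 5.

**Step 1: measuring the losses.** For $u\in V=(2\mathbb B)^T$ and $j\le T$, define
$$Q_j(w,z_j;u)=\frac L4\Big\|w-\Big(\frac12+\delta^2z_j\Big)u_j\Big\|^2+\frac{\delta^3}2z_j^2 .$$
Its Hessian in $(w,z_j)$ lies between $\frac12\delta^3I$ and $0.6LI$. It therefore has a margin that is uniform in $u$.

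For now, hold $u=(v_1,\dots,v_T)$ fixed, assume $\mathcal G$, and start from $w\in\mathbb B$ and $z=0$. For $j=1,\dots,T$ in turn, take
$$t_1=\lceil6d\,\delta^{-4}\log(1/\delta)\rceil$$
gradient steps on $\ell_S+Q_j$.

Let $(\hat w,\hat z)$ minimize $\ell_S+Q_j$, and put $r=\hat w-(\frac12+\delta^2\hat z)v_j$. The objective at $(v_j/2,0)$ is at most $3M$. Hence $\|r\|=O(\sqrt{\delta/d})$ and $|\hat z|=O(\delta^{-3/2})$. Since $\|H\|\le Md$ and $\|v_j\|_H^2\le M$,
$$\|\hat w-v_j/2\|+\|\hat w-v_j/2\|_H=O(\sqrt\delta).$$
The stationarity conditions are $\nabla\ell_S(\hat w)=-\frac L2r$ and $\delta\hat z=\frac L2\langle r,v_j\rangle$. As $\ell_S$ is quadratic, $\langle\nabla\ell_S(v_j/2),v_j\rangle=\ell_S(v_j)-\ell_S(0)$. Thus
$$\delta\hat z=-\langle\nabla\ell_S(\hat w),v_j\rangle=\ell_S(0)-\ell_S(v_j)+O(\sqrt\delta).$$

By (F2), the $t_1$ steps shrink the distance to $(\hat w,\hat z)$ by a factor $\delta^3$, from $O(\delta^{-3/2})$ to $O(\delta^{3/2})$. In particular, the next phase again starts with $w\in\mathbb B$. Phase $j$ changes no register other than $z_j$. After all $T$ phases,
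$$\delta z_j=\ell_S(0)-\ell_S(v_j)+O(\sqrt\delta)\ \text{ for all } j,\qquad w=\frac{v_T}2+O(\sqrt\delta),\qquad\eta\nabla\ell_S(w)=O(\sqrt\delta). \tag{5}$$

**Step 2: producing the output.** Let
$$\Psi(\zeta;u)=\frac{\sum_je^{n\zeta_j/2}u_j}{\sum_je^{n\zeta_j/2}},\qquad Q_*(w,z;u)=\frac L4\big(\|w\|^2+\|z\|^2\big)-L\Big\langle w,\ \Psi(\delta z;u)-\frac{u_T}4\Big\rangle .$$
For $u\in V$, the first two derivatives of $\Psi$ in $\zeta$ are $O(1)$. On $\{\|w\|\le2\}$, the Hessian of $Q_*$ in $(w,z)$ is therefore $L(\frac12I+O(\delta))$, and $Q_*$ has a uniform margin there. By (5), one gradient step on $\ell_S+Q_*$ gives
$$w^+=\frac w2+\Psi(\delta z;u)-\frac{v_T}4-\eta\nabla\ell_S(w)=\hat v+O(\sqrt\delta).$$
The total number of steps is $t=Tt_1+1$, which is at most $C(n,\epsilon)\,d$.

**Step 3: letting the memory move.** Replace each function $Q$ in Steps 1 and 2 by
$$\tilde Q=Q(\,\cdot\,;\beta m)+\frac\nu2\|m\|^2,$$
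and take gradient steps in $m$ as well. In terms of $u=\beta m$, the updates of $(w,z)$ keep their form, and
$$u^+=(1-\eta\nu)u-\eta\beta^2\nabla_uQ .$$
The $t$-step trajectory of $(w,z,u)$ is a continuous function of $(H,b,w^0,u^0,\nu,\beta)$. When $\nu=\beta=0$ and $u^0=(v_1,\dots,v_T)$, it is the trajectory analyzed above.

On $\mathcal G$, the data $(H,b,w^0,v_1,\dots,v_T)$ range over a bounded set. By uniform continuity, there is an $\iota\in(0,1)$, independent of $\mu$, with the following property. If $\nu$, $\beta$ and all $\|u_j^0-v_j\|$ are at most $\iota$, then the trajectory stays within $\delta$ of the one above. In that case:

- $u$ stays in $V$, and $(w,z)$ stays in a fixed ball;
- $\|w\|\le2$ before the last step;
- the output is $\hat v+O(\sqrt\delta)$.

Fix $\nu=\iota$. By Lemma D.2, we can then fix $\beta\le\iota$ so that each $\tilde Q$ is admissible on a compact set containing every point at which it is used on $\mathcal G$.

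**Step 4: writing to the memory.** For training task $i$, use the admissible quadratic
$$W_i(w,m)=\|w-\beta m_i/3\|^2 .$$
The objective $\|w-v_i\|^2+W_i$ is $L$-smooth and strongly convex in $(w,m_i)$. Its minimizer has $w=\beta m_i/3=v_i$. So there is a $t'$ such that, from any $w\in\mathbb B$ and $m_i=0$, any number of steps beyond $t'-1$ gives $\|\beta m_i/3-v_i\|\le\iota$. Both $t'$ and a bound on the iterates can be chosen uniformly over $v_i\in\mathbb B$.

**Step 5: a single regularizer.** The numbers $c_{i,s}=(2/3)^i2^{-s}$, for $0\le i\le T$ and $s\ge0$, are distinct. Only finitely many of them exceed $c_{\min}=(2/3)^T2^{-\max\{t,t'\}}$. Assign functions of $(w,z,m)$ to these points as follows.

- If $i<T$, assign $W_{i+1}$ to $c_{i,s}$.
- If $s<t$, assign to $c_{T,s}$ the function $\tilde Q$ that Step 3 uses at step $s$.
- Assign the zero function to the remaining points, and to the interval $[0,c_{\min}]$.

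For the functions $\tilde Q$, use the compact sets from Step 3. For the others, use a ball large enough to contain all the iterates described below. Apply Lemma D.1 with its parameter $\nu$ equal to $L/2$. It gives a scale $K$ and a convex $L$-smooth $R$ under which the clock is halved at every step. Neither depends on $\mu$.

Start Reptile at $(w,z,m,c)=(0,0,0,K)$. We claim that after $i$ tasks,
$$w\in\mathbb B,\qquad z=0,\qquad c=K(2/3)^i,\qquad\|\beta m_j-v_j\|\le\iota\ \ (j\le i),\qquad m_j=0\ \ (j>i).$$
Suppose this holds for some $i<T$. The next inner loop uses $W_{i+1}$ for at least $t'$ steps and the zero function afterwards. It converges to a point with $w=v_{i+1}$, $c=0$ and $\|\beta m_{i+1}/3-v_{i+1}\|\le\iota$, and all other coordinates are unchanged. Interpolating with $\tau=1/3$ proves the claim for $i+1$.

On the new task, gradient descent therefore follows Step 3. On $\mathcal G$, its output satisfies
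$$\|w-v\|^2\le\|\hat v-v\|^2+O(\sqrt\delta).$$
For small $\delta$ the last term is at most $\epsilon/2$. Adding the two earlier errors of $\epsilon/4$ completes the proof. ∎

## E Tightness Proofs

**Proof of Corollary 7.1.** Theorem 4.1 with $\gamma=3/2$ and $N=nt$ gives
$$\frac14\ge1-\frac12-\frac18-\sqrt{3nt/d},$$
so $nt\ge d/192$.

For the upper bound, apply Theorem 5.1 with $k=\tau=1$ and
$$\lambda=\frac t{5\log(4C/\epsilon)},\qquad n=\Big\lceil\frac{20d}\lambda+\frac{4C}\epsilon\Big\rceil,\qquad T=\Big\lceil\frac{4C}\epsilon\Big\rceil .$$
Once $t$ exceeds some $t_0(\epsilon)$, the hypotheses hold and each of the four terms contributes at most $\epsilon/4$. Some realization of the training tasks then supplies the required initialization.

For $t\le t_0(\epsilon)$, use plain linear regression and take one step of size $1/2$ from zero. The output is $b$, and $\mathbb E\|b-v\|^2=(2d+1)/n$. If $n\ge100d$, then by (F4) the step is stable except with probability $e^{-n/200}$. So $n=O(d/\epsilon)$ suffices. ∎

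**Proof of Theorem 7.2.** Let $q=\gamma/2>1$. For an odd $t$ chosen below, set
$$\eta=\frac{1+q}{2(1+q^t)},\qquad L=\frac{1+q}\eta .$$
Let $u_1,\dots,u_J$ be a $\sqrt\epsilon/4$-net of the unit sphere. The quadratics
$$Q_j(w)=\frac1{2\eta}\big(\|w\|^2+q\langle u_j,w\rangle^2\big)$$
are admissible. Apply Lemma D.1 to them with $\nu=1/(2\eta)$ and $I_j=2^{-j(t+1)}[2^{-t},1]$. For each $E_j$, take a ball containing all the iterates below on the event
$$\mathcal G=\{\mathrm{tr}\,H\le64d/\epsilon,\ \ \|y\|^2\le128n/\epsilon\}.$$
This event fails with probability at most $\epsilon/32$. The prediction is $w^\top x$.

Given $w_*$, let $u=u_j$ be a nearest net point. Start at $w=0$ and $c=K2^{-j(t+1)}$. The coordinate $c$ is halved at each step and stays in $KI_j$ for $t$ steps. On $\mathcal G$,
$$w^{s+1}=-(quu^\top+2\eta H)w^s+2\eta b,\qquad\text{so}\qquad w^t=2\eta\sum_{s<t}(-quu^\top-2\eta H)^s\,b .$$
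With $H$ replaced by zero, the right side equals $uu^\top b+2\eta(I-uu^\top)b$. Restoring $H$ changes the $s$th power by at most $q^s(e^{2\eta t\|H\|}-1)$ in norm. Therefore
$$\|w^t-uu^\top b\|\le\Big(2\eta+\frac{q+1}{q-1}\big(e^{2\eta t\|H\|}-1\big)\Big)\|b\| .$$

On $\mathcal G$, both $\|H\|$ and $\|b\|$ are $O(d/\epsilon)$, while $\eta$ decays exponentially in $t$. Hence some odd $t=O_\gamma(\log(2d/\epsilon))$ makes this error at most $\sqrt\epsilon/4$ and also ensures $2\eta\|H\|\le q-1$. The latter gives $\eta(2\|H\|+L)\le\gamma$. On inputs where this stability condition fails, use step size zero.

Finally, the variance of $y\,u^\top x$ is at most $3$, so
$$\mathbb E\|uu^\top b-v\|^2\le\frac\epsilon{16}+\frac3n\le\frac{5\epsilon}{16}.$$
The clipped risk is at most $2\big(\frac{5\epsilon}{16}+\frac\epsilon{16}\big)+4\cdot\frac\epsilon{32}<\epsilon$. ∎
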